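\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Wr}{Wr}

\title{Deep limits of decision functions and a cascade of cut-offs\\ for noisy neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomly initialized TanH networks of fixed width, with Gaussian noise of any positive size in the neurons, as the number of layers tends to infinity. We prove that the decision function, centered and normalized, converges almost surely, up to sign, to a random analytic function which does not depend on the read-out. No contraction is assumed and the weights may be arbitrarily large. The limit is the first of an infinite sequence of features: all Lyapunov exponents of the output dynamics are finite and simple, and each obeys a non-degenerate central limit theorem. As a consequence the network has infinitely many cut-off depths. At each of them a regularized read-out loses exactly one feature, and the transition has a Gaussian profile.
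\end{abstract}

\section{Introduction}

In this paper we determine what function a very deep random network computes. The weights are drawn once and then frozen, the neurons are noisy, and the decision function is the expected value of a read-out applied to the last layer. Such a network forgets its input exponentially fast. We describe what is left of the input and in which order its parts are forgotten.

\subsection{Background}

\citet{AK} proposed to study the deep limit through the \emph{output dynamics}, in which the layers pull a decision function, or a distance function, back to the input space. Using the ergodic theorems of \citet{Ki} and \citet{GK} they obtained exponential growth rates for the distortion of these pull-backs, but no limit of the functions themselves. They also observed a cut-off in depth experimentally. They asked how the function class evolves with depth, whether it changes abruptly at some threshold, and what such a threshold means for training.

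\citet{Av} has since explained the experiment for Gaussian weights. He proves, among other things, an absorption cut-off with Gaussian profile at fixed width and subcritical gain. His results concern the trajectory of one input, as do the limit theorems of \citet{KSK}. The depth scales of \citet{Po} and \citet{Sc} describe correlations at infinite width. For deep Gaussian processes, \citet{Du} observed that one direction comes to dominate the Jacobian, and \citet{DGST} and \citet{KM} study limits in distribution. The Jacobian, a product of finite matrices, is also the subject of \citet{Ha}. That noisy networks forget their input goes back to \citet{MS}. We know of no earlier almost sure limit theorem for the decision function at finite width and arbitrary gain.

The output dynamics is a random product of compact operators. \citet{Ru} gives Lyapunov exponents for such products, but they may coincide, and they may equal $-\infty$, as happens for certain transfer operators \citep{GTQ}. For matrices, simplicity is classical \citep{GR,GM}. In infinite dimensions even finiteness of the first exponent is delicate: \citet{HR} and \citet{HPRY} prove it for some linear stochastic PDEs. One of our layers has only finitely many random parameters, and we need to control all the exponents.

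\subsection{Our contribution}

For every width, every positive noise level and every scale of initialization we prove the following.
\begin{itemize}
\item The output dynamics has exponents $0>\lambda_1>\lambda_2>\dots$, all finite and simple, each with a non-degenerate central limit theorem (Theorem~\ref{thm:spectrum}).
\item The deep limit exists. The weights determine analytic functions $\Phi_1,\Phi_2,\dots$ such that the pull-back of any fixed $k$-dimensional space of read-outs, modulo constants, converges almost surely to the span of $\Phi_1,\dots,\Phi_k$ (Theorem~\ref{thm:limit}). The rescaled pull-back of the total variation distance converges to $|\Phi_1(x)-\Phi_1(y)|$ (Theorem~\ref{thm:metric}).
\item A read-out trained with ridge parameter $\eps^2$ loses the feature $\Phi_k$ at depth $\log(1/\eps)/|\lambda_k|$, within a window of order $\sqrt{\log(1/\eps)}$ (Theorem~\ref{thm:cascade}). The last of these thresholds is also a cut-off in total variation (Corollary~\ref{cor:tv}).
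\end{itemize}
The function $\Phi_1$ is an analogue of the ``strange eigenmode'' which \citet{Pi} observed in fluid mixing. The main new ingredient is Proposition~\ref{prop:layer}, a set of H\"older estimates which control the layer operators by finitely many moments and Taylor coefficients.

\section{The dynamics of noisy deep neural networks}

Fix a width $N\ge1$ and a noise level $\sigma>0$. On the cube $\Omega=[-1,1]^N$ consider
\[
X_n=\tanh(W_nX_{n-1}+b_n+\xi_n),
\]
where the $\xi_n$ are independent with the Gaussian density $\gamma$ of mean $0$ and covariance $\sigma^2\mathrm{Id}$. Throughout the paper we make the following assumption.

\medskip
\noindent\textbf{Assumption.} \emph{The parameters $\theta_n=(W_n,b_n)\in\R^{N^2+N}$ are i.i.d.\ and independent of the noise. Their law has a density which is positive near the origin and at most $Ce^{-c|\theta|}$ for some $C,c>0$.}
\medskip

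This covers centered Gaussian or uniform weights and biases with any positive variances. The logistic sigmoid reduces to TanH by an affine change of variables, so it is covered as well. The symbols $\PP$, $\E$ and the norm $\|\cdot\|_2$ of a random variable refer to the parameters. Constants may depend on $N$, $\sigma$, the law of $\theta_1$ and the integer $k$ below, but never on the depth.

Let $K_n(x,\cdot)$ be the law of $X_n$ given $X_0=x$ and the parameters. A read-out $f:\Omega\to\R$ gives the \emph{decision function}
\[
f_n(x)=\int f\,dK_n(x,\cdot)=P_{\theta_1}P_{\theta_2}\cdots P_{\theta_n}f(x),
\]
where
\[
P_{(W,b)}f(x)=Gf(Wx+b),\qquad Gf(z)=\int_{\R^N}f(\tanh y)\,\gamma(y-z)\,dy .
\]
We give $\Omega$ the normalized Lebesgue measure. By the Cauchy--Schwarz inequality, $Gf$ is entire for $f\in L^2(\Omega)$, with $|Gf(z)|\le e^{C(1+|z|^2)}\|f\|_{L^2}$ on $\C^N$.

Since $P_\theta$ fixes the constants, it induces an operator $A_\theta$ on $H=L^2(\Omega)/\R$. We identify $H$ with the functions of mean zero, so that $\|f\|$ is the standard deviation of $f$. The operator $A_\theta$ is compact and depends holomorphically on $\theta\in\C^{N^2+N}$, with
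\begin{equation}\label{eq:growth}
\|A_\theta\|\le e^{C(1+|\theta|^2)} .
\end{equation}
For real $\theta$ with $W$ invertible, hence almost surely, both $A_\theta$ and its transpose $A_\theta^T$ are injective, because convolution with $\gamma$ is injective. We put
\[
Z_{m,n}=A_{\theta_{m+1}}\cdots A_{\theta_n},\qquad Z_{n,n}=\mathrm{Id},\qquad Z_n=Z_{0,n},
\]
and write $s_1\ge s_2\ge\dots$ for singular values. Thus $Z_nf=f_n-\int f_n$.

\section{Framework and strategy}

Fix $k\ge1$. We follow $k$ functions at a time by working in the exterior power $\Lambda^kH$. A vector $f_1\wedge\dots\wedge f_k$ is called \emph{decomposable}, and the scalar product of two such vectors is $\det[\langle g_i,f_j\rangle]$, extended bilinearly to complex vectors. Put
\[
B_\theta=B_\theta^+=\Lambda^kA_\theta,\qquad B_\theta^-=B_\theta^T,\qquad Y_{m,n}=\Lambda^kZ_{m,n},\qquad L_{m,n}=L^{k}_{m,n}=\log\|Y_{m,n}\|.
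\]
Then $L^k_{0,n}=\sum_{j\le k}\log s_j(Z_n)$, and we set $L^0=0$.

Let $I$ denote a set of $k$ non-zero multi-indices, listed in graded lexicographic order. We write $\Sigma I$ for the sum of its elements and $x^I=\bigwedge_{\alpha\in I}x^\alpha$. For $\eta=f_1\wedge\dots\wedge f_k$ let
\[
T_I(\eta;b)=\det\big[\partial^\alpha Gf_j(b)/\alpha!\big]_{\alpha\in I,\ j\le k},
\]
which extends to a bounded linear functional on $\Lambda^kH$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
B_{(\diag t,\,b)}\,\eta=\sum_I t^{\Sigma I}\,T_I(\eta;b)\,x^I,\qquad t\in\C^N .
\end{equation}
We denote by $I_0$ the set with $x^{I_0}=x_1\wedge x_1^2\wedge\dots\wedge x_1^k$.

Let $K=k(2N+k)$ and let $\I$ be the finite family of all $I$ with $|\Sigma I|\le K$. Write $\Delta_R$ for the closed complex polydisc of radius $R$ about the origin, in any dimension. Given $b_0\in\R^N$ and $R\geq1$, define the seminorms
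\[
|\eta|_+=\max_{I\in\I}|T_I(\eta;b_0)|,\qquad |\eta|_-=\max_{I\in\I}|\langle\eta,x^I\rangle|,\qquad [\eta]_\pm=\sup_{\theta\in\Delta_R}|B^\pm_\theta\eta|_\pm .
\]
The first two record the low frequencies of $\eta$. The third records how much low frequency one layer can produce from $\eta$.

\begin{proposition}\label{prop:layer}
There are $b_0$, $R$, $\kappa\in(0,1)$, $\ell\geq1$ and $C$ such that for all real decomposable $\eta,\omega$ of norm at most $1$,
\begin{enumerate}
\item[(i)] $|\eta|_\pm\le C[\eta]_\pm$;
\item[(ii)] $\|B_\theta^\pm\eta\|\le e^{C(1+|\theta|^4)}[\eta]_\pm^{\kappa}$ for every real $\theta$;
\item[(iii)] $(|\omega|_-|\eta|_+)^\ell\le C\sup_{\theta_1,\dots,\theta_4\in\Delta_R}|\langle\omega,B_{\theta_1}B_{\theta_2}B_{\theta_3}B_{\theta_4}\eta\rangle|$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:layer}. To pass from a supremum over parameters to a typical parameter we use the next lemma, proved in Appendix~\ref{app:entire}. It is essential that $\delta$ can be taken smaller than $\kappa$.

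\begin{lemma}\label{lem:small}
Let $w\in\R^d$ be a random vector with density at most $Ce^{-c|w|}$. Let $F$ be entire on $\C^d$, with $|F(z)|\le e^{A(1+|z|^2)}$ and $\sup_{\Delta_R}|F|\ge e^{-L}$, where $L\ge0$ and $R\ge1$. Then for every $\delta>0$,
\[
\big\|(-\log|F(w)|-L)^+\big\|_2\le\delta L+C_\delta ,
\]
where $C_\delta$ depends only on $\delta$, $A$, $R$, $d$ and the density bound.
\end{lemma}

Our strategy has three steps.
\begin{enumerate}
\item Use (i) and (ii) to show that the dynamics does not escape to high frequencies.
\item Use (iii) to show that the subadditive process $L$ is additive up to errors bounded in $L^2$.
\item Separate the exponents by examining the effect of one layer with small weights.
\end{enumerate}

\section{Ergodic theorems}

For a bounded set $S$ of decomposable vectors, not all zero, let $\|S\|$, $|S|_\pm$ and $[S]_\pm$ be the suprema over $S$, and put
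\[
q_\pm(S)=\log^+\big(\|S\|/|S|_\pm\big).
\]
The idea of proving a drift condition for such a measure of frequency is taken from \citet{HR}. The mechanism behind the drift is different here.

\begin{lemma}\label{lem:drift}
For every such $S$, the norms $\|q_+(Y_{0,n}S)\|_2$ and $\|q_-(Y_{0,n}^TS)\|_2$ are bounded over $n\ge1$.
\end{lemma}

\begin{proof}
Fix a sign and omit it. Normalize $\|S\|=1$ and let $D=\log^+(1/[S])$. This is finite by (ii) and injectivity, and $D\le q(S)+C$ by (i). Choose $\eta\in S$ with $[\eta]\ge[S]/2$. One of the finitely many entire functions of $\theta$ which define $|B_\theta\eta|$ has supremum at least $e^{-D}/2$ on $\Delta_R$. Lemma~\ref{lem:small} with $\delta=\kappa/2$ shows that, for a random layer $\theta$,
\[
-\log|B_\theta S|\le D+U,\qquad U\ge0,\quad\|U\|_2\le\kappa D/2+C .
\]
By (ii), $\log\|B_\theta S\|\le-\kappa D+C(1+|\theta|^4)$. Adding the two bounds gives
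\[
\|q(B_\theta S)\|_2\le(1-\kappa/2)D+C\le(1-\kappa/2)\,q(S)+C',
\]
with constants independent of $S$. The first inequality gives finiteness for $n=1$. The second can be iterated, by independence and Minkowski's inequality.
\end{proof}

We write $O_2(1)$ for random variables bounded in $L^2$ uniformly in the depths involved.

\begin{proposition}\label{prop:add}
We have $L_{0,n}\in L^2$ and
\begin{equation}\label{eq:add}
L_{0,n+m}=L_{0,n}+L_{n,n+m}+O_2(1).
\end{equation}
For every fixed decomposable unit vector $\eta$,
\begin{equation}\label{eq:vector}
\log\|Y_{0,n}\eta\|=L_{0,n}+O_2(1),\qquad\log\|Y_{0,n}^T\eta\|=L_{0,n}+O_2(1),
\end{equation}
where the bounds may depend on $\eta$.
\end{proposition}

\begin{proof}
For fixed depths all these logarithms are in $L^2$, by \eqref{eq:growth}, injectivity and Lemma~\ref{lem:small}. The upper bounds in \eqref{eq:add} and \eqref{eq:vector} hold without error. For the lower bounds, let $Y$ be a product of four random layers $B_\theta$, and let $S_-,S_+$ be sets as above. Part (iii) and Lemma~\ref{lem:small} give
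\begin{equation}\label{eq:glue}
\Big\|\log^+\frac{\|S_-\|\,\|S_+\|}{\sup_{\omega\in S_-,\,\eta\in S_+}|\langle\omega,Y\eta\rangle|}\Big\|_2\le C\big(1+q_-(S_-)+q_+(S_+)\big).
\end{equation}
Let $\D$ be the set of decomposable unit vectors. The norm of an exterior power is its supremum over $\D$, and $q_\pm(\D)<\infty$. If $n\ge4$, apply \eqref{eq:glue} to
\[
S_-=Y_{0,n-4}^T\D,\qquad Y=Y_{n-4,n},\qquad S_+=Y_{n,n+m}\D,
\]
conditionally on the layers outside $Y$. By Lemma~\ref{lem:drift},
\[
L_{0,n+m}\ge L_{0,n-4}+L_{n,n+m}-O_2(1).
\]
Since $L_{0,n-4}\ge L_{0,n}-L_{n-4,n}$, this proves \eqref{eq:add}. The case $m\ge4$ is symmetric, and only finitely many other cases remain. For \eqref{eq:vector} with $n\ge5$, argue in the same way with $S_-=Y_{0,n-5}^T\D$, $Y=Y_{n-5,n-1}$ and $S_+=\{B_{\theta_n}\eta\}$. The transposed statement is symmetric.
\end{proof}

By Chebyshev's inequality and the Borel--Cantelli lemma, a sequence which is $O_2(1)$ is almost surely $o(n)$. The next lemma is essentially the central limit theorem of \citet{MaS} for cocycles with bounded defect. We include the short proof.

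\begin{lemma}\label{lem:clt}
Let $U_{m,n}=u_{n-m}(\theta_{m+1},\dots,\theta_n)\in L^2$ satisfy \eqref{eq:add}. There are $\lambda\in\R$ and $v\ge0$ such that
\[
\E U_{0,n}=n\lambda+O(1),\qquad\sqrt{\operatorname{Var}U_{0,n}}=v\sqrt n+O(1),
\]
and $(U_{0,n}-n\lambda)/\sqrt n$ converges in law to $\mathcal N(0,v^2)$.
\end{lemma}

\begin{proof}
The first claim is Fekete's lemma applied to $C\pm\E U_{0,n}$. We may now center $U$. Cut $[0,n]$ into $p$ blocks and merge neighbors in pairs, repeatedly. The errors made in one round are independent and centered, and their number decreases geometrically from round to round. So $U_{0,n}$ differs from the sum over the blocks by at most $C\sqrt p$ in $L^2$.

Put $a_m=\|U_{0,m}\|_2/\sqrt m$. Taking $p$ blocks of length $m$ gives $|a_{pm}-a_m|\le C/\sqrt m$. Exchanging $p$ and $m$ shows that $a_m$ converges to some $v$, with $|a_m-v|\le C/\sqrt m$. Finally, apply the classical central limit theorem to blocks of a fixed length $m$, with one shorter block left over, and then let $m\to\infty$.
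\end{proof}

Our last tool is a form of the pinching argument of \citet{GR}.

\begin{lemma}\label{lem:insert}
There are $c>0$ and events $F_{n,i}$, $1\le i\le n$, of probability at least $1/2$ and determined by $(\theta_j)_{j\ne i}$, with the following property. For every $\delta>0$ there is a set $E$ of parameters, of positive probability, on which $\|A_\theta\|\le\delta$ and $s_{k+1}(A_\theta)\le\delta s_k(A_\theta)$, and such that on $F_{n,i}\cap\{\theta_i\in E\}$,
\begin{equation}\label{eq:insert}
L_{0,n}\ge L_{0,i-1}+L_{i-1,i}+L_{i,n}+\log c .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta=(\diag(\tau,0,\dots,0),0)$ with $\tau\downarrow0$. Then $\|A_\theta\|\to0$. By \eqref{eq:taylor}, $\tau^{-k(k+1)/2}B_\theta$ converges in norm to $T_{I_0}(\cdot\,;0)\,x^{I_0}$. The functional $T_{I_0}(\cdot\,;0)$ is decomposable, and it is non-zero because the functions $\partial_1^j\gamma$ are linearly independent. So $B_\theta/\|B_\theta\|\to\langle e',\cdot\rangle e$ for two decomposable unit vectors $e,e'$. By \eqref{eq:vector} there is $c>0$ such that
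\[
F_{n,i}=\big\{\|Y_{0,i-1}e\|\,\|Y_{i,n}^Te'\|\ge2c\,\|Y_{0,i-1}\|\,\|Y_{i,n}\|\big\}
\]
always has probability at least $1/2$. Let $E$ be the set where $\|A_\theta\|<\delta$, $B_\theta\neq0$, and $B_\theta/\|B_\theta\|$ is at distance less than $\min(c,\delta)$ from $\langle e',\cdot\rangle e$. It is open and accumulates at the origin, so it has positive probability. The triangle inequality gives \eqref{eq:insert}. Moreover $s_{k+1}(A_\theta)/s_k(A_\theta)=s_2(B_\theta)/s_1(B_\theta)\le\delta$ on $E$.
\end{proof}

We combine this with the following observation, valid for any events $\mathcal E_n$:
\begin{equation}\label{eq:average}
\PP(\mathcal E_n\mid\theta_i\in E)\ge p\ \text{ for all }i\le n\qquad\Longrightarrow\qquad\liminf_{n\to\infty}\PP(\mathcal E_n)\ge p .
\end{equation}
Indeed, the proportion $\pi_n$ of indices $i\le n$ with $\theta_i\in E$ satisfies $\E[\pi_n1_{\mathcal E_n}]\ge p\,\PP(\theta_1\in E)$, and $\pi_n\to\PP(\theta_1\in E)$ in $L^1$.

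\section{Main results}

\subsection{The spectrum of the output dynamics}

\begin{theorem}\label{thm:spectrum}
There are real numbers $0>\lambda_1>\lambda_2>\dots$, tending to $-\infty$, and $v_k>0$, such that for every $k\ge1$,
\[
\frac1n\log s_k(Z_n)\to\lambda_k\quad\text{a.s.},\qquad\frac{\log s_k(Z_n)-n\lambda_k}{v_k\sqrt n}\to\mathcal N(0,1)\quad\text{in law}.
\]
Moreover $\E\log s_k(Z_n)=n\lambda_k+O(1)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:add}, Lemma~\ref{lem:clt} applies to $\log s_k=L^k-L^{k-1}$. It gives a finite $\lambda_k$, some $v_k\ge0$, the estimate of the mean and the limit law. Kingman's theorem for $L^k$ and $L^{k-1}$ gives the almost sure convergence.

\emph{The exponents are distinct.} Let
\[
\Gamma_n=\log\frac{s_k(Z_n)}{s_{k+1}(Z_n)}=2L^k_{0,n}-L^{k-1}_{0,n}-L^{k+1}_{0,n}\ge0 .
\]
On $F_{n,i}\cap\{\theta_i\in E\}$, use \eqref{eq:insert} for $L^k$ and subadditivity for $L^{k\pm1}$. The two outer blocks contribute non-negative terms, so $\Gamma_n\ge\log(c^2/\delta)$. By \eqref{eq:average},
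\[
\liminf_{n\to\infty}\PP\big(\Gamma_n\ge\log(c^2/\delta)\big)\ge1/2\qquad\text{for every }\delta>0 .
\]
Hence $\E\Gamma_n\to\infty$. But $\E\Gamma_n=n(\lambda_k-\lambda_{k+1})+O(1)$, so $\lambda_k>\lambda_{k+1}$.

\emph{The variances are positive.} Suppose that $v_k=0$. Then $R_n=\log s_k(Z_n)-n\lambda_k$ is $O_2(1)$ by Lemma~\ref{lem:clt}. Use Lemma~\ref{lem:insert} for $L^{k-1}$ and subadditivity for $L^k$. (For $k=1$, take $E=\{\|A_\theta\|\le\delta\}$ and $c=1$, and let $F_{n,i}$ be the sure event.) On $F_{n,i}\cap\{\theta_i\in E\}$ we get
\[
s_k(Z_n)\le c^{-1}\delta\,s_k(Z_{0,i-1})\,s_k(Z_{i,n}).
\]
Chebyshev's inequality for the two outer blocks gives $\PP(R_n\le C+\log\delta\mid\theta_i\in E)\ge1/4$, with $C$ independent of $n$, $i$ and $\delta$. For small $\delta$, \eqref{eq:average} contradicts $R_n=O_2(1)$.

\emph{The two ends of the spectrum.} The operator $P_\theta$ multiplies the oscillation of a function by at most $\chi(\theta)<1$, the largest total variation distance between the Gaussians $\gamma(\cdot-Wx)$, $x\in\Omega$. It also maps $L^2$ to $L^\infty$ with a bound as in \eqref{eq:growth}. Thus $\lambda_1\le\E\log\chi(\theta_1)<0$. Finally, subadditivity gives $\lambda_k\le\frac1k\E L^k_{0,1}$, which tends to $-\infty$ by compactness and monotone convergence.
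\end{proof}

\subsection{The deep limit of decision functions}

We identify a $k$-dimensional subspace of $H$ with its unit $k$-vector up to sign, and measure distances accordingly. This is equivalent to the distance between the orthogonal projections.

\begin{theorem}\label{thm:limit}
There is a random orthonormal sequence $\Phi_1,\Phi_2,\dots$ in $H$, consisting of restrictions of entire functions, such that for every fixed $k$-dimensional subspace $U\subset H$, almost surely,
\[
\operatorname{dist}\big(Z_nU,\ \operatorname{span}(\Phi_1,\dots,\Phi_k)\big)\le e^{-n(\lambda_k-\lambda_{k+1})+o(n)} .
\]
In particular, for every non-constant read-out $f\in L^2(\Omega)$ there are almost surely signs $\epsilon_n=\pm1$ such that
\[
\epsilon_n\,\frac{f_n-\int f_n}{\|f_n-\int f_n\|}\longrightarrow\Phi_1
\]
exponentially fast in every $C^r(\Omega)$. For fixed $x\ne y$ and fixed $g\in H\setminus\{0\}$, almost surely $\Phi_1(x)\ne\Phi_1(y)$ and $\langle g,\Phi_1\rangle\ne0$.
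\end{theorem}

\begin{proof}
We begin with the usual argument for convergence of singular spaces, see \citet{Ru}. Let $u_n,u_n^*$ be decomposable unit vectors with $Y_{0,n}u_n^*=\|Y_{0,n}\|u_n$. The second singular value of $Y_{0,n}$ is $e^{-\Gamma_n}\|Y_{0,n}\|$. Hence for every $\eta\neq0$,
\begin{equation}\label{eq:align}
\operatorname{dist}\Big(\frac{Y_{0,n}\eta}{\|Y_{0,n}\eta\|},\pm u_n\Big)\le2e^{-\Gamma_n}\frac{\|Y_{0,n}\|\,\|\eta\|}{\|Y_{0,n}\eta\|}.
\end{equation}
Here $\Gamma_n=n(\lambda_k-\lambda_{k+1})+o(n)$. For $\eta=B_{\theta_{n+1}}u^*_{n+1}$ the left side is $\operatorname{dist}(u_{n+1},\pm u_n)$, and the last fraction is at most $e^{o(n)}$ by \eqref{eq:add}. So the span of the first $k$ left singular vectors of $Z_n$ converges at the stated rate. The limits are nested in $k$, which defines the $\Phi_k$ up to sign. When $\eta$ represents $U$, the last fraction in \eqref{eq:align} is $e^{o(n)}$ by \eqref{eq:vector}. This proves the first claim.

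Let $\Phi'_k$ be the features of the network $\theta_2,\theta_3,\dots$. The injective operator $A_{\theta_1}$ maps the span of $\Phi_1',\dots,\Phi_k'$ onto that of $\Phi_1,\dots,\Phi_k$. Its values extend to entire functions, and it is bounded from $H$ to $C^r(\Omega)$. This gives the regularity and the convergence in $C^r$.

The function $G\Phi_1'$ is analytic, non-constant and independent of $\theta_1$. For $x\neq y$ the pair $(W_1x+b_1,W_1y+b_1)$ has a density on $\R^{2N}$, so $\Phi_1(x)\ne\Phi_1(y)$ almost surely. Lastly, $\|Z_n^Tg\|/\|Z_n\|\to|\langle g,\Phi_1\rangle|$, and the limit is non-zero by \eqref{eq:vector} and Fatou's lemma.
\end{proof}

Thus any two non-constant read-outs eventually rank a finite data set in the same order, or in opposite orders. The ranking is determined by the weights alone.

\subsection{The deep limit of distance functions}

The noisy layers pull the total variation distance, normalized to lie in $[0,1]$, back to
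\[
d_n(x,y)=\|K_n(x,\cdot)-K_n(y,\cdot)\|_{TV}=\tfrac12\sup_{|f|\le1}|f_n(x)-f_n(y)| .
\]
After rescaling, the input space with this distance converges to an interval.

\begin{theorem}\label{thm:metric}
There are random numbers $a_n>0$ such that, almost surely and uniformly on $\Omega\times\Omega$,
\[
d_n(x,y)/a_n\to|\Phi_1(x)-\Phi_1(y)| .
\]
The sequence $\log a_n-\log s_1(Z_n)$ is tight and almost surely $o(n)$.
\end{theorem}

\begin{proof}
Let $s'=\|Z_{1,n}\|$ and let $u'$ be the first right singular vector of $Z_{1,n}$, with a suitable sign. By the previous proof, $Z_{1,n}f=s'(\langle u',f\rangle\Phi_1'+O(e^{-cn}))$ in $H$, uniformly for $|f|\le1$. Apply $A_{\theta_1}$ and take the supremum over $f$. Uniformly in $x,y$,
\[
d_n(x,y)=\tfrac12s'\Big(\|u'\|_{L^1}\|A_{\theta_1}\Phi_1'\|\,|\Phi_1(x)-\Phi_1(y)|+O(e^{-cn})\Big).
\]
Testing with the coordinate function $x_1$ gives
\[
1\ge\|u'\|_{L^1}\ge|\langle u',x_1\rangle|\ge\|Z_{1,n}x_1\|/s'-O(e^{-cn}).
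\]
By \eqref{eq:vector}, $\log\|u'\|_{L^1}$ is tight and almost surely $o(n)$. By \eqref{eq:add}, so is $\log s'-\log s_1(Z_n)$. Take $a_n=\frac12s'\|u'\|_{L^1}\|A_{\theta_1}\Phi_1'\|$.
\end{proof}

\section{Cut-off depths for random weight initialization}

For $0<\eps<1$ define the $k$-th \emph{cut-off depth} and its window by
\[
t_k=\frac{\log(1/\eps)}{|\lambda_k|},\qquad w_k=\frac{v_k\sqrt{t_k}}{|\lambda_k|}.
\]
Then $t_1>t_2>\dots$, and we put $t_0=\infty$. Let $\mathcal N$ be a standard Gaussian variable.

\subsection{Training the read-out}

Given a target $g\in L^2(\Omega)$, choose the read-out $f$ which minimizes
\[
\int_\Omega(f_n-g)^2+\eps^2\int_\Omega\Big(f-\int f\Big)^2 .
\]
The fitted decision function has the same mean as $g$, and its class in $H$ is $\mathcal S_{n,\eps}g$, where
\[
\mathcal S_{n,\eps}=Z_nZ_n^T(Z_nZ_n^T+\eps^2)^{-1}.
\]
Let $\Pi_k$ be the orthogonal projection onto the span of $\Phi_1,\dots,\Phi_k$, with $\Pi_0=0$.

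\begin{theorem}\label{thm:cascade}
Let $\eps\to0$.
\begin{enumerate}
\item[(a)] Fix $k\ge0$ and $\delta\in(0,1)$. Almost surely, $\|\mathcal S_{n,\eps}-\Pi_k\|\to0$ uniformly over the depths $(1+\delta)t_{k+1}\le n\le(1-\delta)t_k$.
\item[(b)] Fix $k\ge1$, $a\in\R$ and $\delta\in(0,1/2)$. At depth $n=\lfloor t_k+aw_k\rfloor$,
\[
\PP(\|\mathcal S_{n,\eps}-\Pi_k\|<\delta)\to\PP(\mathcal N>a),\qquad\PP(\|\mathcal S_{n,\eps}-\Pi_{k-1}\|<\delta)\to\PP(\mathcal N<a).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
On the $j$-th left singular vector of $Z_n$, the operator $\mathcal S_{n,\eps}$ has the eigenvalue $s_j^2/(s_j^2+\eps^2)$. These vectors converge to $\pm\Phi_j$. So $\mathcal S_{n,\eps}\to\Pi_k$ whenever $n\to\infty$, $s_{k+1}/\eps\to0$ and, if $k\geq1$, $s_k/\eps\to\infty$. Part (a) now follows from Theorem~\ref{thm:spectrum}.

In (b), the strict inequalities between the exponents give $s_{k+1}/\eps\to0$ and, if $k\ge2$, $s_{k-1}/\eps\to\infty$. The central limit theorem shows that $\log(s_k/\eps)/(v_k\sqrt{t_k})$ converges in law to $\mathcal N-a$. This law has no atom at $0$, so the claim follows.
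\end{proof}

Between two consecutive cut-off depths, training the read-out is therefore least squares regression on a fixed finite set of features.

\subsection{Cut-off in total variation}

Send a batch of $M$ inputs through the same weights, with independent noise. This is a Markov chain on $\Omega^M$, inhomogeneous in time, and its memory of the starting point is
\[
D_M(n)=\sup_{x,y\in\Omega^M}\Big\|\bigotimes_{i=1}^MK_n(x^i,\cdot)-\bigotimes_{i=1}^MK_n(y^i,\cdot)\Big\|_{TV}.
\]

\begin{corollary}\label{cor:tv}
Let $\eps=M^{-1/2}$ and $M\to\infty$. Almost surely $D_M(\lfloor\tau t_1\rfloor)$ tends to $1$ for $0<\tau<1$ and to $0$ for $\tau>1$. Moreover $\E D_M(\lfloor t_1+aw_1\rfloor)\to\PP(\mathcal N>a)$ for every $a\in\R$.
\end{corollary}

\begin{proof}
We use the standard Hellinger comparison for product chains, as in \citet{BLY}. Let $\bar d_n=\sup d_n$. Let $p,p'$ be the densities of the $n$-th pre-activation for two inputs. Then
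\[
|p-p'|\le2\bar d_{n-1}\max_{x\in\Omega}\gamma(\cdot-W_nx-b_n),\qquad p\ge\min_{x\in\Omega}\gamma(\cdot-W_nx-b_n).
\]
Hence $\int(\sqrt p-\sqrt{p'})^2\le\int(p-p')^2/p\le e^{C(1+|\theta_n|^2)}\bar d_{n-1}^{\,2}$. The Hellinger affinity is multiplicative under products and lies between $1-TV$ and $\sqrt{1-TV^2}$. Therefore
\[
1-e^{-M\bar d_n^{\,2}/2}\le D_M(n)\le e^{C(1+|\theta_n|^2)}\sqrt M\,\bar d_{n-1}.
\]
By Theorem~\ref{thm:metric}, $\log\bar d_n$ obeys the same law of large numbers and central limit theorem as $\log s_1(Z_n)$. Both claims follow.
\end{proof}

\section{Conclusion and outlook}

For noisy TanH networks the deep limit and the cut-off have a common source, the spectrum of the output dynamics. Its first direction is the limiting decision function, and each exponent gives a depth at which one dimension of the function class is lost.

Our proofs need $\sigma>0$, random biases and independent layers. They do not cover noiseless networks or the general stationary sequences of \citet{AK}, and they give no formula for the $\lambda_k$. It would be valuable to know how the exponents and the features behave as the noise vanishes or the width grows, particularly when the noiseless network is chaotic.

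\appendix

\section{Entire functions}\label{app:entire}

We use two classical facts. The first is a form of Cartan's minimum modulus estimate, see \citet{Le}. If $g$ is holomorphic with $|g|\le1$ on $|t|<2$, and $|t_0|\le1$, then
\begin{equation}\label{eq:cartan}
\Big(\int_0^1\max_{|t|=r}\log^2|g(t)|\,dr\Big)^{1/2}\le C\log\frac1{|g(t_0)|}.
\end{equation}
To see this, write $-\log|g|$ as a non-negative harmonic function plus the Green's functions of the zeros $a$. By Minkowski's inequality it suffices to treat each term. Harnack's inequality handles the harmonic part and the zeros with $|a|>3/2$. For $|a|\le3/2$, the Green's function is at least $c>0$ at $t_0$ and at most $\log(4/|r-|a||)$ on $|t|=r$.

The second fact is the three circles theorem: for entire $F$, the increasing function $V(r)=\log\sup_{\Delta_r}|F|$ is convex in $\log r$. If $|F(z)|\le e^{A(1+|z|^2)}$, comparing the radii $1,r,r^2$ gives
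\begin{equation}\label{eq:three}
|F(z)|\le e^{C(1+|z|^4)}\sup_{\Delta_1}|F|^{1/2}.
\end{equation}

\subsection{Small values: Proof of Lemma~\ref{lem:small}}

Let $r\ge R$. Starting from a point of $\Delta_r$ where $|F|=e^{V(r)}$, apply \eqref{eq:cartan} to $e^{-V(2r)}F(r\,\cdot)$ in one variable after another. By convexity, for every integer $m\ge1$,
\begin{align*}
\Big(r^{-d}\int_{[-r,r]^d}(V(2r)-\log|F|)^2\Big)^{1/2}
&\le C\big(V(2r)-V(r)\big)\\
&\le\frac Cm\big(V(2^mr)-V(r)\big)\le\frac{CL}m+C_mr^2 .
\end{align*}
Since $V(2r)\ge-L$, the integrand dominates the square of $(-\log|F|-L)^+$. Sum over $r=2^jR$, $j\geq0$, using that the density is bounded, and is at most $Ce^{-cr/2}$ outside $[-r/2,r/2]^d$. We obtain the bound $C'L/m+C_m'$, with $C'$ independent of $m$. Take $m\ge C'/\delta$. \qed

\subsection{A quantitative Wronskian criterion}

\begin{lemma}\label{lem:wronskian}
Let $F_1,\dots,F_m$ be entire on $\C^N$ with $|F_j(z)|\le e^{A(1+|z|^2)}$. Suppose that $|\det[\partial^{\alpha_i}F_j]|\le\delta$ on $\Delta_1$ whenever all $|\alpha_i|\le m-1$. Then $|\det[F_j(z_i)]|\le C\delta^\kappa$ for all $z_1,\dots,z_m\in\Delta_1$, where $C$ and $\kappa>0$ depend only on $A,m,N$.
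\end{lemma}

\begin{proof}
We may assume $0<\delta\le1$. Choose a polynomial curve $z(t)$ of degree less than $m$, with bounded coefficients, such that $z(i/m)=z_i$. The functions $\varphi_j=F_j\circ z$ are uniformly bounded on $|t|<5$. By the chain rule and \eqref{eq:three}, their Wronskian is at most $C\delta^{1/2}$ there. After a column operation it is therefore enough to prove the following claim.

\smallskip
\emph{If $|\varphi_j|\le1$ on $|t|<5$ and their Wronskian $\Wr_m$ is at most $\delta\leq1$ in modulus on $|t|\le2$, then $|\sum c_j\varphi_j|\le C\delta^{\kappa_m}$ on $|t|\le1$ for some constants with $\max|c_j|=1$.}
\smallskip

This is clear for $m=1$. For $m>1$, let $\Wr_{m-1}$ be the Wronskian of the first $m-1$ functions, and let $\rho>0$ be small. If $|\Wr_{m-1}|\le\delta^\rho$ on $|t|\le2$, use induction. Otherwise \eqref{eq:cartan}, rescaled to $|t|<4$, gives $r\in[1,2]$ with $|\Wr_{m-1}|\ge c\delta^{C_0\rho}$ on $|t|=r$, where $C_0$ is absolute. Near this circle define $c_j(t)$ by
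\[
c_m=1,\qquad\sum_jc_j\varphi_j^{(l)}=0\quad(0\le l\le m-2).
\]
Then $\sum_jc_j\varphi_j^{(m-1)}=\Wr_m/\Wr_{m-1}$. Differentiating the system, $\sum_{j<m}c_j'\varphi_j^{(l)}$ equals $0$ for $l<m-2$ and $-\Wr_m/\Wr_{m-1}$ for $l=m-2$. With $\rho=1/(4C_0)$, Cramer's rule gives
\[
|c_j'|\le C|\Wr_m|/|\Wr_{m-1}|^2\le C\delta^{1/2}.
\]
So on the circle, $\sum_jc_j(r)\varphi_j(t)=\sum_j(c_j(r)-c_j(t))\varphi_j(t)=O(\delta^{1/2})$. The maximum principle extends the bound to the disc. Divide by $\max|c_j(r)|\ge1$.
\end{proof}

\section{The layer operators: Proof of Proposition~\ref{prop:layer}}\label{app:layer}

As $r\to\infty$, $e^{2r}(1-\tanh(y+r))$ increases to $2e^{-2y}$. By dominated convergence, when all coordinates of $b$ tend to $+\infty$,
\begin{equation}\label{eq:tail}
e^{2\beta\cdot b}\,G\big((1-x)^\beta\big)(b+z)\to c_\beta e^{-2\beta\cdot z},\qquad c_\beta>0,
\end{equation}
locally uniformly in $z\in\C^N$. Enlarging $R$ preserves all three assertions, so we may do so as we go.

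\subsection{Low frequencies persist: part (i)}

We claim that the square matrix $[T_I(x^J;b_0)]_{I,J\in\I}$ is invertible for some real $b_0$. The vectors $(1-x)^J$, $J\in\I$, form another basis of the span of the $x^J$, $J\in\I$. In this basis, after rescaling rows and columns, \eqref{eq:tail} shows that the matrix converges as $b_0\to+\infty$ to
\[
\Big[\det[\beta^\alpha]_{\alpha\in I,\,\beta\in J}\Big]_{I,J\in\I}.
\]
Suppose that a combination of its rows, with coefficients $a_I$, vanishes. The polynomial
\[
p(z_1,\dots,z_k)=\sum_{I\in\I}a_I\det[z_j^\alpha]_{\alpha\in I,\,j\le k}
\]
on $(\R^N)^k$ has degree at most $K$. It vanishes at every non-negative integer point with coordinate sum at most $K$. This is automatic if some $z_j$ is $0$ or two of the $z_j$ agree, and otherwise it is our hypothesis. Expanding $p$ in products of binomial coefficients, which are triangular with respect to these points, gives $p=0$. So all $a_I$ vanish, and the claim follows.

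Fix such a $b_0$ and take $R\ge1+|b_0|$. Put $t=(\tau,\dots,\tau)$ in \eqref{eq:taylor}, and add the Taylor coefficients in $\tau$ of order at most $K$. Cauchy's estimates give, for $J\in\I$ and $b\in\Delta_R$,
\[
\Big|\sum_{I\in\I}T_I(\eta;b)\,T_J(x^I;b_0)\Big|\le C[\eta]_+,\qquad\Big|\sum_{I\in\I}T_I(x^J;b_0)\,\langle\eta,x^I\rangle\Big|\le C[\eta]_- .
\]
Inverting the matrix proves (i), and more generally
\begin{equation}\label{eq:jets}
|T_I(\eta;b)|\le C[\eta]_+\qquad(I\in\I,\ b\in\Delta_R).
\end{equation}

\subsection{Low frequencies control the norm: part (ii)}

By homogeneity, and since $\kappa<1$, we may assume that $\eta=f_1\wedge\dots\wedge f_k$ with $f_j$ orthonormal and of mean zero. The value of $\kappa>0$ may decrease from line to line.

\emph{The sign $+$.} Put $F_0=1$ and $F_j=Gf_j$. A determinant $\det[\partial^{\alpha_i}F_j(b)]_{0\le i,j\le k}$ with all $|\alpha_i|\le k$ is either zero or a constant times $T_I(\eta;b)$ for some $I$ with $|\Sigma I|\le k^2\le K$. By \eqref{eq:jets}, Lemma~\ref{lem:wronskian} and \eqref{eq:three},
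\[
|\det[F_j(z_i)]_{0\le i,j\le k}|\le e^{C(1+\max_i|z_i|^4)}[\eta]_+^\kappa .
\]
The number $\|B_\theta\eta\|^2$ is the Gram determinant of $1,P_\theta f_1,\dots,P_\theta f_k$ in $L^2(\Omega)$. It equals
\[
\frac1{(k+1)!}\int_{\Omega^{k+1}}\det[F_j(Wy_i+b)]^2\,dy_0\cdots dy_k,
\]
and the estimate follows.

\emph{The sign $-$.} Here we use the identity $\tanh'=1-\tanh^2$. Let $p_0(x)=\prod_i(1-x_i^2)$ and $\psi=Gp_0$, so that $\psi$ is the convolution of $\gamma$ with $\prod_i\cosh^{-2}y_i$. The identity shows that $\partial^\alpha\psi=Gp_\alpha$ for a polynomial $p_\alpha$ of degree at most $2N+|\alpha|$. Put
\[
F_j(W,b)=\int_\Omega f_j(x)\,\psi(Wx+b)\,dx .
\]
If all $|\alpha_i|\le k-1$, then
\[
\det[\partial_b^{\alpha_i}F_j(W,b)]=\langle B_{(W,b)}^T\eta,\ p_{\alpha_1}\wedge\dots\wedge p_{\alpha_k}\rangle .
\]
By the choice of $K$, the wedge on the right is a combination of the $x^I$, $I\in\I$. So the determinant is at most $C[\eta]_-$ on $\Delta_1$. Apply Lemma~\ref{lem:wronskian} for each $W\in\Delta_1$, and then \eqref{eq:three} in all the variables $(W,b_1,\dots,b_k)$. We get
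\begin{equation}\label{eq:detsmall}
|\det[F_j(W,b_i)]|\le e^{C(1+|W|^4+\max_i|b_i|^4)}[\eta]_-^\kappa .
\end{equation}

Now fix a real $\theta=(W,b)$ and consider the symmetric bilinear form
\[
Q(f,g)=\iint\psi(Wx-Wy)f(x)g(y)\,dx\,dy .
\]
Let $h_f(z)=\int\gamma(z-Wx)f(x)\,dx$. The Fourier transform of $\psi$ satisfies
\[
\hat\psi(\zeta)=e^{-\sigma^2|\zeta|^2/2}\prod_i\frac{\pi\zeta_i}{\sinh(\pi\zeta_i/2)}\ge c\,e^{-\sigma^2|\zeta|^2}=c\,\hat\gamma(\zeta)^2,
\]
so Plancherel's theorem gives $Q(f,f)\ge c\|h_f\|^2_{L^2(\R^N)}$. On the other hand, by Andr\'eief's identity,
\[
\det[Q(f_i,f_j)]=\frac1{k!}\int_{\Omega^k}\det[F_j(W,-Wy_i)]\,\det[f_j(y_i)]\,dy_1\cdots dy_k,
\]
which is bounded by \eqref{eq:detsmall}. The least eigenvalue of a positive semidefinite $k\times k$ matrix is at most the $k$-th root of its determinant. Hence some unit vector $f$ in the span of the $f_j$ has
\[
\|h_f\|_{L^2(\R^N)}\le e^{C(1+|\theta|^4)}[\eta]_-^\kappa .
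\]
For $g\in H$ we have $\langle f,A_\theta g\rangle=\int g(\tanh y)\,h_f(y-b)\,dy$. Two applications of the Cauchy--Schwarz inequality give
\[
\|A_\theta^Tf\|^2\le C\int h_f(y-b)^2\prod_i\cosh^2y_i\,dy\le C\|h_f\|_{L^2}\Big(\int h_f(y-b)^2\prod_i\cosh^4y_i\,dy\Big)^{1/2}.
\]
The last factor is at most $e^{C(1+|\theta|)}$, since $\|f\|_{L^1}\le1$. Finally $\|B_\theta^T\eta\|\le\|A_\theta\|^{k-1}\|A_\theta^Tf\|$, which proves (ii).

\subsection{Four layers connect any two subspaces: part (iii)}

We first treat monomials.

\begin{lemma}\label{lem:minors}
For all $I,J\in\I$, the entire function $(\theta,\theta')\mapsto T_J(B_\theta B_{\theta'}x^I;0)$ is not identically zero.
\end{lemma}

\begin{proof}
For $u\in\R^N$ let $e_u=e^{u\cdot x}\wedge e^{2u\cdot x}\wedge\dots\wedge e^{ku\cdot x}$. We show that $x^{I_0}$ is a limit of multiples of vectors $B_{\theta'}x^I$, that each $e_u$ is a limit of multiples of vectors $B_\theta x^{I_0}$, and that $T_J(e_u;0)\ne0$ for some $u$. The lemma then follows by continuity.

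\emph{Step 1.} Choose $v\in(0,\infty)^N$ with rationally independent coordinates. By \eqref{eq:tail}, the functions $r\mapsto G((1-x)^\beta)(rv)$ have distinct exponential rates as $r\to\infty$. So the map $p\mapsto(r\mapsto Gp(rv))$ is injective on polynomials, and it preserves constants. Put $\varphi_\alpha(r)=G(x^\alpha)(rv)$. The analytic functions $\varphi_\alpha'$, $\alpha\in I$, are then linearly independent, and their Wronskian is non-zero at some real $r$. Let $\theta'$ be the affine map $x\mapsto(r+\tau x_1)v$. Then $P_{\theta'}x^\alpha=\varphi_\alpha(r+\tau x_1)$, so $\tau^{-k(k+1)/2}B_{\theta'}x^I$ tends to a non-zero multiple of $x^{I_0}$ as $\tau\to0$.

\emph{Step 2.} We have $x^{I_0}=\pm(1-x_1)\wedge\dots\wedge(1-x_1)^k$. Let the first row of $W$ be $-u/2$ and let $b\to+\infty$. By \eqref{eq:tail}, suitable multiples of $B_{(W,b)}x^{I_0}$ converge to $e_u$.

\emph{Step 3.} Let $\gamma_1$ be the one-dimensional factor of $\gamma$, and put
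\[
h_m(z)=\int_\R e^{z\tanh y}\gamma_1^{(m)}(y)\,dy .
\]
Substitute $x=\tanh y$ and integrate by parts. Then $z^jh_m(z)$ is the Laplace transform of the function on $(-1,1)$ given by
\[
(-\cosh^2y\ \partial_y)^j\big(\gamma_1^{(m)}(y)\cosh^2y\big).
\]
As $y\to\infty$ this is asymptotic to a non-zero constant times $y^{m+j}e^{(2j+2)y}\gamma_1(y)$. These orders of magnitude are distinct, so the functions $z^jh_m(z)$, $j,m\ge0$, are linearly independent.

We claim that for some $u\in\R^N$ the functions
\[
H_\beta(z)=\prod_{i=1}^Nh_{\beta_i}(u_iz),\qquad\beta\in\{0,\dots,K\}^N,
\]
are linearly independent. For $N=1$ take $u=1$. By induction, choose $u_2,\dots,u_N$ so that the products over $i\ge2$ are independent. Their span has a basis $g_l(z)=z^{o_l}(1+O(z))$ with distinct orders $o_l$. As $\delta\to0$, the functions $\delta^{-o_l}h_m(z)g_l(\delta z)$ converge to the independent functions $z^{o_l}h_m(z)$. Independence is an open condition, so $u=(1,\delta u_2,\dots,\delta u_N)$ works for small $\delta>0$.

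Up to a non-zero constant, $T_J(e_{\tau u};0)=\det[H_\beta(j\tau)]_{\beta\in J,\,j\le k}$. Replace the $H_\beta$, $\beta\in J$, by a basis of their span with distinct vanishing orders $n_1,\dots,n_k$ at $0$. The determinant becomes a non-zero constant times
\[
\tau^{n_1+\dots+n_k}\big(\det[j^{n_i}]+O(\tau)\big).
\]
A generalized Vandermonde determinant with distinct positive nodes is non-zero. So $T_J(e_{\tau u};0)\ne0$ for small $\tau>0$.
\end{proof}

Since $\I$ is finite, we can fix real $\theta,\theta'$ such that $c_{JI}=T_J(B_\theta B_{\theta'}x^I;0)$ is non-zero for all $I,J\in\I$. Enlarge $R$ so that $\theta,\theta'\in\Delta_R$. By \eqref{eq:taylor}, the coefficient of $t'^{\,\nu'}t^\nu$ in
\[
\langle\omega,\ B_{(\diag t',\,0)}\,B_\theta\,B_{\theta'}\,B_{(\diag t,\,b_0)}\,\eta\rangle
\]
is
\begin{equation}\label{eq:coeff}
\sum_{\Sigma J=\nu',\ \Sigma I=\nu}\langle\omega,x^J\rangle\,c_{JI}\,T_I(\eta;b_0).
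\end{equation}
Let $\Xi$ be the largest modulus of \eqref{eq:coeff} over $|\nu|,|\nu'|\le K$. By Cauchy's estimates, $\Xi$ is at most the supremum in (iii).

Write $\omega=\bigwedge g_j$ and $\eta=\bigwedge f_j$ with factors of norm at most $1$. The numbers $\langle\omega,x^J\rangle$ and $T_I(\eta;b_0)$, for $I,J\in\I$, are maximal minors of the two finite matrices
\[
[\langle g_j,x^\alpha\rangle],\qquad[\partial^\alpha Gf_j(b_0)/\alpha!]\qquad(j\le k,\ 0<|\alpha|\le K),
\]
whose entries lie in a fixed interval $[-C,C]$. We regard $\Xi$ and $|\omega|_-|\eta|_+$ as continuous semialgebraic functions on the box of all such pairs of matrices.

Suppose that $|\omega|_-|\eta|_+\ne0$. Put the second matrix in row echelon form, with the columns in graded lexicographic order, and let $I_*=\{\alpha_1<\dots<\alpha_k\}$ be the pivots. Every set $I=\{\beta_1<\dots<\beta_k\}$ with non-zero minor has $\beta_j\ge\alpha_j$ for all $j$. The order refines the degree and is compatible with addition. So $I_*\in\I$, and $I_*$ is the only set with non-zero minor and sum $\Sigma I_*$. Define $J_*$ in the same way from the first matrix. For $\nu=\Sigma I_*$ and $\nu'=\Sigma J_*$, the sum \eqref{eq:coeff} has exactly one non-zero term. Hence $\Xi\ne0$.

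We conclude with the \L ojasiewicz inequality \citep[Corollary 2.6.7]{BCR}: if $p,q$ are continuous semialgebraic functions on a compact semialgebraic set, and $q$ vanishes wherever $p$ does, then $|q|^\ell\le C|p|$ for some $\ell\geq1$ and $C$. This gives $(|\omega|_-|\eta|_+)^\ell\le C\,\Xi$, which proves (iii). \qed

\end{document}
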